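# MINIMAX RATES FOR LOCATING AND RECOVERING A CUSP BY ONLINE MULTI-RATE SAMPLING

Claude

*Autonomous unpublished manuscript*

*Abstract:* A device that samples in real time can change its sampling rate, but it cannot return to an instant that has passed. We determine what this costs when the signal is an unknown background of Hölder smoothness $s$ plus a transient $a(u-\theta)_+^\alpha$, with $0<\alpha<s$, and at most $n$ observations are made in Gaussian noise. Error is measured at a fixed confidence level. If $\alpha<1$, $s\ge\alpha+1/2$ and the peak sampling rate is high enough, the minimax error of online schemes for $\theta$ has exact order $n^{-3/(4\alpha+2)}$. This is polynomially better than any fixed design and polynomially worse than unrestricted sequential sampling. More generally we find the exact order for all $\alpha<s$ and all peak rates that exceed $n$ by a power of $n$, apart from low peak rates at $\alpha=1/2$. For integer $\alpha$, online adaptation gains nothing over a uniform grid. For other $\alpha$, the loss from working online disappears if the device may go back by a large multiple of $n^{-1/(2\alpha+1)}$, or if the singularity shows itself in advance. For $\alpha<1$ we also obtain the minimax rates for recovering the whole signal in the uniform norm. A dual-rate threshold rule that needs only an upper bound for $s$ attains the online rate for $\theta$, up to a logarithmic factor, for every non-integer $\alpha$.

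*Key words and phrases:* Change point, cusp, Hölder space, minimax, online estimation, rate switching, sequential design, signal analysis, threshold.

## 1. Introduction

A seismometer or a remote acoustic recorder spends most of its life watching a signal in which little happens. It saves power and storage by sampling slowly until the data suggest that an event has begun. By then the leading edge of the event has gone by. Yet the leading edge is usually the roughest part of the signal, and it carries the time of arrival.

Hall and Penev (2004) and Hall, Kerkyacharian and Picard (2004) studied rules that switch to a fast sampling rate when an empirical wavelet coefficient crosses a threshold. The rule in the second paper resamples the block of time in which the crossing occurred, so it is not strictly online. Its authors note that the switch can be postponed to the next block, and that this should matter little when episodes outlast a block. Neither paper determines the best that an online device can do at the start of an episode. We answer that question for a transient that begins like $(u-\theta)_+^\alpha$.

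Two extreme cases have been studied. For a fixed design, Wang (1995) located cusps by wavelets, and Raimondo (1998) and Goldenshluger, Tsybakov and Zeevi (2006) found minimax rates in closely related models. The rate is $n^{-1/(2\alpha+1)}$ when $\alpha<1/2$. If the design may move back and forth, much faster rates are possible. See Hall and Molchanov (2003) and Lan, Banerjee and Michailidis (2009) for jumps, Bull (2013) for spatially inhomogeneous curves, and Castro and Nowak (2008), who obtained $n^{-1/(2\alpha)}$ for a crossing of order $\alpha$ in classification. Those methods revisit the neighbourhood of the singularity.

Online sampling turns out to have rates of its own. The reason can be given in a few lines. No online scheme can react until about $d_n=n^{-1/(2\alpha+1)}$ time units after the onset. It can, however, spend a fixed fraction of its whole budget immediately afterwards. When $\alpha$ is not an integer, the shape of the transient reveals how long ago it began, and no smooth background can imitate that shape. At distance $d_n$ the signal has slope $d_n^{\alpha-1}$ and is measured with error $n^{-1/2}$. For $\alpha<1$ this suggests the accuracy

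$$d_n^{1-\alpha}\,n^{-1/2}=n^{-3/(4\alpha+2)}.$$

We prove that this is the exact minimax order if the background is smooth enough and the peak rate high enough. For a square-root onset the best exponents are thus $1/2$ at most for a fixed design, $3/4$ online, and $1$ without restriction.

The result is one case of a formula that also accounts for the smoothness of the background, the peak rate and the ability to look back. The answer depends on the direction of time. A singularity of non-integer order that is visible beforehand can be located online as accurately as by any sequential scheme. At integer orders, such as a kink, the gain over a uniform grid vanishes altogether. To our knowledge these online rates, and the lower bounds that establish them, are new.

Some of our tools have precedents. Varying the sampling rate to detect a change goes back at least to Assaf, Pollak, Ritov and Yakir (1993). Confirming an alarm by tests of increasing length, which we use to avoid a logarithmic factor, is the idea of Haupt, Castro and Nowak (2011), Malloy and Nowak (2014) and, for sampling in time, Chandar and Tchamkerten (2018). Chen (2021) found a polynomial cost of monotone designs for regret in a bandit problem. Our choice of scale in Section 2.4 follows Lepski (1990) and Goldenshluger and Nemirovski (1997).

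## 2. Models and Methodology

### 2.1. Models for data and sampling

An observation at time $u$ is

$$Y_u=g(u)+\epsilon_u,\qquad u\in[0,1],\tag{2.1}$$

where the errors are independent and normal $\mathrm N(0,\sigma^2)$. Times must lie on the fast grid $\{k/m\}$, and each can be used once. We call $k/m$ even or odd according to the parity of $k$. The budget is $n$ observations, and we assume throughout that

$$m\text{ is a power of }2,\qquad m\ge n^{1+c_0}\text{ for a fixed }c_0>0.\tag{2.2}$$

A *scheme* chooses times $u_1,u_2,\ldots$, decides when to stop, and returns an estimate. Each decision may depend on earlier data and on a random seed independent of the errors. Whatever the data, at most $n$ observations are taken. The scheme has *look-back* $\ell$ if

$$u_{i+1}\ge\max(u_1,\ldots,u_i)-\ell\quad\text{for all }i.$$

It is *online* if $\ell=0$ and *unrestricted* if $\ell=1$. It has a *fixed design* if the times depend only on the seed.

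### 2.2. Signals and measures of accuracy

Fix an integer $r$ and numbers $0<\alpha<s<r$, $\gamma>0$ and $A\ge1$. Write $\Delta_h^r$ for the $r$th forward difference with step $h$. Let $\Lambda^s(\gamma)$ be the set of continuous $b$ on $[0,1]$ with $|b|\le\gamma$ and $|\Delta_h^rb|\le\gamma h^s$ for all $h>0$. This is a ball in the Hölder space $B_{s\infty\infty}$. The signal is

$$g(u)=b(u)+a_-(\theta-u)_+^\alpha+a_+(u-\theta)_+^\alpha,\qquad b\in\Lambda^s(\gamma),\quad\theta\in[1/4,3/4].\tag{2.3}$$

The class $\mathcal G_+$ of *onsets* has $a_-=0$ and $A^{-1}\le|a_+|\le A$. The class $\mathcal G_-$ of *announced* singularities has $A^{-1}\le|a_-|\le A$ and $|a_+|\le A$. The background, the amplitudes and $\theta$ are unknown. A transient $a(u)(u-\theta)_+^\alpha$ with a smooth envelope has the form (2.3) for $s\le\alpha+1$, since the remainder can be absorbed into $b$.

Fix $0<q<1/2$. Let $R_n(\mathcal G,\ell)$ be the infimum of those $\delta$ for which some scheme with look-back $\ell$ satisfies

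$$\sup_{g\in\mathcal G}P_g(|\hat\theta-\theta|>\delta)\le q.$$

Define $R_n^\infty(\mathcal G,\ell)$ in the same way with $\|\hat g-g\|_\infty$ in place of $|\hat\theta-\theta|$. For fixed designs we write "fix" in place of $\ell$. Constants $c,C$, and those implicit in $\asymp$, may depend on $\alpha,s,r,\gamma,A,\sigma,q,c_0$. All statements are for large $n$.

Put

$$M(x)=\min(n,mx),\qquad d_n=n^{-1/(2\alpha+1)},\qquad e_n=\max\{n^{-1/(2\alpha)},m^{-1/(2\alpha+1)}\}.\tag{2.4}$$

Up to a constant, $M(x)$ is the number of observations that can be placed in an interval of length $x$. The scales $d_n$ and $e_n$ solve $nx\cdot x^{2\alpha}=1$ and $M(x)x^{2\alpha}=1$. They are the smallest scales at which the singularity is visible at the average rate and at full effort, respectively.

### 2.3. Multi-rate rules when the order is known

A *probe* with starting point $z$, width $h$, size $N$ and spacing $\lambda$, where $N\lambda\le h$, is the statistic

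$$D=N^{-1}\sum_{j=0}^{N-1}(\Delta_h^rY)_{z+j\lambda}.$$

It uses $(r+1)N$ observations from the *window* $[z,z+(r+1)h)$, and plays the role of a wavelet coefficient with $r$ vanishing moments. Widths are always powers of 2. A *slow* probe uses every point of a uniform grid in its window. A *fast* probe has $\lambda=2/m$, and so consists of $r+1$ bursts on even points only or on odd points only.

Write $D=\mu+E$, where $\mu$ is the contribution of the two singular terms in (2.3). With $\sigma_r^2=\binom{2r}{r}\sigma^2$,

$$E=(\text{a term bounded by }\gamma h^s)+(\text{a }\mathrm N(0,\sigma_r^2/N)\text{ variable}).\tag{2.5}$$

Put $p=r-\alpha$ and $\kappa=\alpha(\alpha-1)\cdots(\alpha-r+1)$. Note that $\kappa\ne0$ exactly when $\alpha$ is not an integer. For such $\alpha$ we combine three rules, whose constants $K_i$ and $\eta_i$ are chosen in Section 4.

*Trigger.* Let $H$ be the power of 2 in $[K_1d_n,2K_1d_n)$, and divide time into blocks of length $(r+1)H$. Let $k_*$ be the least integer with $2^{rk_*}\ge\log n$. From the left end of each block, place consecutive fast probes $k=1,\ldots,k_*$, of width $2^{-k}H$ and size $N_k=2^{3rk}\lceil\eta_1nH\rceil$. Probe $k$ is passed if

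$$|D|>T_k=c_1H^\alpha2^{-rk},\qquad c_1=|\kappa|(2r+2)^{-p}/(2A).$$

At the first failure, skip the rest of the block. The trigger time $\tau$ is the right end of the first block in which all probes are passed.

*Approach.* Start at a point $z$ with width $h_0$, and place consecutive fast probes, moving to the right. Halve the width $h$ whenever

$$|D|>c_2h^\alpha,\qquad c_2=|\kappa|(3r+3)^{-p}/(2A).$$

Stop after the first such crossing at a prescribed final width $h_*$. At width $h$ use size $N_h=\lceil\eta_2M(h_*)(h_*/h)^\alpha\rceil$.

*Ranging.* Take two adjacent fast probes of equal width and size on the same side of $\theta$. Read off the distance to $\theta$ from their ratio, as in Lemma 2.

A rule is abandoned, with an arbitrary output, if it is about to exceed its budget or look-back, or to leave $[0,1]$.

### 2.4. A dual-rate rule when the order is unknown

Put $L=\log n$, and let $n'$ be the power of 2 in $(n/4,n/2]$. Sample the slow grid $\{k/n'\}$ throughout. For each dyadic $h\in[1/n',1]$, tile $[0,1]$ from the left by slow probes of width $h$. Level $h$ *fires* at the first probe with $|D|>L(n'h)^{-1/2}$. Let $\tau_h$ be the first odd point after that window.

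When level $h$ fires, schedule three fast probes for each dyadic $x\in[Lh,1/L]$. They start at $\tau_h+x$, $\tau_h+2x$ and $\tau_h+3x$, and have width $\omega x$ and size $\lfloor M(x)/L^3\rfloor$. The constant $\omega$ is given in Lemma 3. Probes that are empty or do not fit in $[0,1]$ are omitted, and overlapping probes share observations.

At the end, let $\hat h$ be the smallest level that fired. For each $x$ attached to $\hat h$, Lemma 3 converts the three values $D_1,D_2,D_3$ into an estimate $\hat\theta_x$. Let $J_x$ be the interval with centre $\hat\theta_x$ and half-length $L^3xM(x)^{-1/2}/|D_1|$. Intersect these intervals in order of increasing $x$, stopping before the intersection becomes empty. Take $\hat\theta$ to be the midpoint of the result.

This rule is online and depends only on $n$, $m$ and $r$.

## 3. Theoretical Properties

### 3.1. Main results, and discussion

The rates are expressed through

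$$\Psi(x)=x^{1-\alpha}\{M(x)^{-1/2}+x^s\},\qquad\rho_n(y)=\min_{y\le x\le1}\Psi(x).\tag{3.1}$$

Here $\Psi(x)$ is the accuracy obtainable from observations at distance about $x$ from the singularity.

**Theorem 1.** *Assume (2.2) and that $\alpha$ is not an integer. If $\alpha=1/2$, assume also that $m\ge n^2$. There are constants $c,C>0$ such that:*

*(a) $R_n(\mathcal G_+,\ell)\asymp\rho_n(d_n)$ for $0\le\ell\le cd_n$;*

*(b) $R_n(\mathcal G_+,\ell)\asymp\rho_n(e_n)$ for $\ell\ge Cd_n$;*

*(c) $R_n(\mathcal G_-,\ell)\asymp\rho_n(e_n)$ for every $\ell\ge0$.*

**Theorem 2.** *Assume (2.2).*

*(a) For every $\alpha$, $R_n(\mathcal G_+,\mathrm{fix})\ge c\,\delta_n$, where*

$$\delta_n=\begin{cases}n^{-1/(2\alpha+1)},&\alpha<1/2,\\ (n\log n)^{-1/2},&\alpha=1/2,\\ n^{-(1+s-\alpha)/(2s+1)},&\alpha>1/2.\end{cases}$$

*(b) If $\alpha$ is an integer, then $R_n(\mathcal G_+,0)\asymp\delta_n$, and a uniform grid attains this order.*

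*(c) If $\alpha$ is an integer, then $R_n(\mathcal G_+,1)\asymp\rho_n(e_n)$.*

Suppose that $m\ge n^{1+1/(2\alpha)}$. Then $M(x)=n$ for all $x\ge e_n$. The lower bounds make no use of the grid in this case, and they hold even if arbitrary times and replicates are allowed. The table gives the exponents of $n^{-1}$ for onsets. Its fixed-design column records the lower bound $\delta_n$, without the logarithm.

| Order | Fixed design | Online | Unrestricted |
|---|---|---|---|
| $\alpha\le\frac12$ | $\dfrac1{2\alpha+1}$ | $\dfrac{\min(1+s-\alpha,\,3/2)}{2\alpha+1}$ | $\dfrac1{2\alpha}$ |
| $\frac12<\alpha<1$ | $\dfrac{1+s-\alpha}{2s+1}$ | $\dfrac{\min(1+s-\alpha,\,3/2)}{2\alpha+1}$ | $\dfrac1{2\alpha}$ |
| $\alpha>1$, not an integer | $\dfrac{1+s-\alpha}{2s+1}$ | $\dfrac{1+s-\alpha}{\max(2s,\,2\alpha+1)}$ | $\dfrac{1+s-\alpha}{2s}$ |
| $\alpha=1,2,\ldots$ | $\dfrac{1+s-\alpha}{2s+1}$ | $\dfrac{1+s-\alpha}{2s+1}$ | $\dfrac{1+s-\alpha}{2s}$ |

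For every non-integer order, online sampling beats all fixed designs by a power of $n$. It loses a power of $n$ to unrestricted sampling unless $\alpha>1$ and $s\ge\alpha+1/2$. If $\alpha<1/4$ and $s\ge\alpha+1/2$, the online error is of smaller order than the average gap $1/n$ between observations.

The online exponent is discontinuous at the integers. There the transient is a polynomial after $\theta$, so later data cannot separate it from the background. Correspondingly, the constants in Theorem 1 deteriorate as $\alpha$ approaches an integer.

Theorem 1 also says what equipment is needed. The online rate stops improving once $m$ reaches $n/d_n$. A look-back below $cd_n$ does not change it, while a look-back of $Cd_n$ is as good as complete freedom. The blocks of Hall, Kerkyacharian and Picard (2004) are much longer than $d_n$. Their resampling rule therefore belongs to regime (b), and its postponed version to regime (a).

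The same distinctions appear when the aim is to recover the signal itself.

**Theorem 3.** *Let $\alpha<1$. Under the conditions of Theorem 1, and in each of its cases (a)–(c),*

$$R_n^\infty(\mathcal G_\pm,\ell)\asymp R_n(\mathcal G_\pm,\ell)^\alpha+(n^{-1}\log n)^{s/(2s+1)}.$$

*Moreover $R_n^\infty(\mathcal G_+,\mathrm{fix})\ge c\,\delta_n^\alpha$.*

For example, take a square-root onset with $s=2$ and $m\ge n^2$. No fixed design has uniform error below order $(n\log n)^{-1/4}$. The minimax order is $n^{-3/8}$ online, and $(n^{-1}\log n)^{2/5}$ without restriction.

The rules behind Theorems 1–3 use the parameters of the class. The last result shows that two sampling rates and a universal threshold come close without them.

**Theorem 4.** *Assume (2.2), that $\alpha$ is not an integer, and that $s\le r-1$. The rule in Section 2.4 takes at most $n$ observations, and*

$$\sup_{g\in\mathcal G_+}P_g\{|\hat\theta-\theta|>(\log n)^{3r+4}\rho_n(d_n)\}\to0.$$

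We do not claim that the logarithmic factor is necessary.

### 3.2. Information in a probe

In this section $\alpha$ is not an integer.

**Lemma 1.** *Suppose the window of a probe lies on one side of $\theta$, at distance $th$ from it, and let $a$ be the amplitude on that side. Then*

$$\mu=\pm a\kappa h^\alpha f(t),\qquad f(t)=\int(t+v)^{-p}\,\nu(dv).$$

*Here $\nu$ is a probability measure on $[0,r+1]$, and $\nu$ and the sign depend only on the side and on $r$, $N$ and $\lambda/h$. Furthermore,*

$$(t+r+1)^{-p}\le f(t)\le t^{-p},\qquad(\log f)''(t)\ge p\,(t+r+1)^{-2}\quad(t>0).\tag{3.2}$$

To see this, use the identity $\Delta_h^rF(u)=h^r\,\mathbb E F^{(r)}\{u+h(U_1+\cdots+U_r)\}$, where the $U_i$ are independent and uniform on $[0,1]$, and average over $j$. The case $t=0$ follows by monotone convergence. The bounds on $f$ are immediate. If $V$ has law proportional to $(t+v)^{-p}\nu(dv)$, then

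$$(\log f)''=p(p+1)\,\mathbb E(t+V)^{-2}-p^2\{\mathbb E(t+V)^{-1}\}^2\ge p\,\mathbb E(t+V)^{-2},$$

which completes (3.2).

**Lemma 2.** *Fix $K>1$. Suppose two adjacent probes, of equal width, size and spacing, lie on a known side of $\theta$ on which $|a|\ge A^{-1}$. Suppose the nearer is at distance $th$ from $\theta$, with $1\le t\le K$. Then they yield an estimator with*

$$|\hat\theta-\theta|\le C(K)\,h^{1-\alpha}(|E_1|+|E_2|).$$

Let $D_1$ be the nearer probe, so that $\mu_2/\mu_1=\phi(t)$ with $\phi(t)=f(t+r+1)/f(t)$. By (3.2), $|\mu_1|\ge ch^\alpha$, and $\phi\le1$ and $\phi'\ge c$ on $[1,K]$, uniformly in $\nu$. Choose $\hat t\in[1,K]$ to minimise $|D_2/D_1-\phi(\hat t)|$. If $|E_1|\le|\mu_1|/2$, then

$$|\hat t-t|\le C\,|D_2/D_1-\phi(t)|=C\,|E_2-\phi(t)E_1|/|D_1|\le Ch^{-\alpha}(|E_1|+|E_2|).$$

Otherwise $|\hat t-t|\le K\le Ch^{-\alpha}|E_1|$. Multiplying by $h$ proves the lemma.

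**Lemma 3.** *There is a power of 2, $\omega$, depending only on $r$, with the following property. Let $\alpha<r-1$, $g\in\mathcal G_+$ and $\tau-x\le\theta\le\tau$. Take three probes of width $\omega x$ and equal size and spacing, starting at $\tau+ix$ for $i=1,2,3$. Then $|\mu_i|\asymp x^\alpha$, and an estimator that does not depend on $\alpha,s,\gamma$ or $A$ satisfies*

$$|\hat\theta_x-\theta|\le Cx^{1-\alpha}\max_i|E_i|.$$

Put $t=(\tau-\theta)/x$. By Lemma 1, $\mu_i=a_+\kappa\omega^rx^\alpha F_i(t,p)$, where $F_i=\int(t+i+\omega v)^{-p}\nu(dv)$. On $[0,1]\times[1,r]$ define

$$\Phi(t,p)=\big(\log(F_1/F_2),\ \log(F_2/F_3)\big).$$

At $\omega=0$ this map is $\Phi_0=p\,(l(t+1),l(t+2))$, with $l(y)=\int_0^1(y+v)^{-1}dv$. The calculation giving (3.2) shows that $(\log l)''\ge c$ on $[1,3]$. So the ratio of the coordinates of $\Phi_0$ is a function of $t$ with derivative bounded away from zero. It follows that $\Phi_0$ has a Lipschitz inverse. The gradient of $\Phi-\Phi_0$ is $O(\omega)$, uniformly in $\nu$, so $\Phi$ has a uniformly Lipschitz inverse when $\omega$ is small.

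Let $\Phi(\hat t,\hat p)$ be a closest point to $(\log|D_1/D_2|,\log|D_2/D_3|)$, and put $\hat\theta_x=\tau-\hat tx$. If $\max|E_i|\le\min|\mu_i|/2$, then $|\hat t-t|\le Cx^{-\alpha}\max|E_i|$. In the opposite case the same bound follows from $|\hat t-t|\le1$.

### 3.3. Performance and limits of rate switching

**Proposition 1.** *Let $\alpha$ be a non-integer and $\eta>0$. There are $\eta_1,K_1,K$ such that, for all $g\in\mathcal G_+$ and with probability at least $1-\eta$, the trigger takes at most $n/4$ observations and $\theta\le\tau\le\theta+Kd_n$.*

**Proposition 2.** *Let $\alpha$ be a non-integer and $\eta,K_0>0$. There are $\eta_2,K_2,K_3$ with the following property. Suppose $A^{-1}\le|a_-|\le A$ and*

$$\gamma h_0^{s-\alpha}\le c_2/4,\qquad2(r+1)h_0\le\theta-z\le K_0h_0,\qquad K_2e_n\le h_*\le h_0.$$

*Then, with probability at least $1-\eta$, the approach takes at most $n/8$ observations and ends at a point $z'$ with $(r+1)h_*\le\theta-z'\le K_3h_*$. The mirror image holds for an approach from the right, with $a_+$ in place of $a_-$.*

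The next result shows that the delay in Proposition 1 cannot be avoided.

**Proposition 3.** *For each $\eta>0$ there is $c\in(0,1)$ with the following property. For any scheme with look-back at most $y=cd_n$, there is $\theta\in[1/4,1/2]$ such that, when $g(u)=(u-\theta)_+^\alpha$, with probability at least $1-\eta$ at most $nd_n$ observations fall in $[\theta,\theta+y]$.*

## 4. Proofs of Propositions and Theorems

We use two standard facts. First, let $P_0$ and $P_1$ be the laws of the seed and data of a scheme under $g_0$ and $g_1$. The chain rule for Kullback–Leibler divergence and Pinsker's inequality give

$$\sup_B|P_0(B)-P_1(B)|^2\le(4\sigma^2)^{-1}\,\mathbb E_0\sum_i(g_0-g_1)^2(u_i).\tag{4.1}$$

Second, by Whitney's theorem (DeVore and Lorentz (1993)), on an interval of length $x$ each $b\in\Lambda^s(\gamma)$ is uniformly within $Cx^s$ of a polynomial of degree less than $r$.

Note also that $\Psi(x)\asymp\Psi(x')$ when $x\asymp x'$, and that $\Psi(d_n)\le2d_n$ and $\Psi(e_n)\le2e_n$. Since $\Psi(x)\ge x^{1+s-\alpha}$, the minimisers defining $\rho_n(d_n)$ and $\rho_n(e_n)$ tend to zero polynomially fast.

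### 4.1. Proof of Proposition 1

The probes fit on the fast grid, because $N_k/(2^{-k}H)\le Cn(\log n)^4=o(m)$. Since $2^{rk}\le C\log n$, the background contributes at most $\gamma H^s\le T_k/2$ to probe $k$.

In a block that ends at or before $\theta$, every probe has $\mu=0$. In the first block that starts at or after $\theta$, every window lies within $2(r+1)H$ of $\theta$. There Lemma 1 gives

$$|\mu|\ge A^{-1}|\kappa|\,(2^{-k}H)^r\{2(r+1)H\}^{-p}=2T_k.$$

In either kind of block, probe $k$ gives the wrong verdict with probability at most

$$\pi_k=2\exp\{-N_kT_k^2/(8\sigma_r^2)\}\le2\exp(-\zeta2^{rk}),\qquad\zeta=c_1^2\eta_1K_1^{2\alpha+1}/(8\sigma_r^2).$$

Suppose $\zeta\ge2$. The expected cost of a block before $\theta$ is at most

$$(r+1)\Big(N_1+\sum_{k\ge2}N_k\pi_{k-1}\Big)\le C\eta_1nH,$$

where $C$ depends only on $r$. There are at most $1/H$ such blocks. Choose $\eta_1$ so small that, by Markov's inequality, their total cost exceeds $n/8$ with probability at most $\eta/3$. Then choose $K_1$ so large that $\zeta\ge2$ and $\sum_k\pi_k\le\eta/3$.

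The probability that some block before $\theta$ passes all its probes is at most $\pi_{k_*}/H\le2n^{1-\zeta}\to0$. Outside these three events, $\theta\le\tau\le\theta+2(r+1)H$. At most two further blocks are then sampled, at a cost of $O\{nH(\log n)^3\}=o(n)$. ∎

### 4.2. Proof of Proposition 2

Let $w$ be the distance from the start of the current window to $\theta$, and suppose that

$$w\ge2(r+1)h.\tag{4.2}$$

By Lemma 1, $|\mu|\ge2c_2h^\alpha$ if $w\le3(r+1)h$. Also, for a suitable constant $K_3$, $|\mu|\le c_2h^\alpha/2$ if $w\ge K_3h$. Call the probe accurate if $|E|<c_2h^\alpha/2$. An accurate probe crosses the threshold in the first case and does not in the second.

Accurate probes preserve (4.2). If there is no crossing, then $w>3(r+1)h$, and the next probe starts at distance more than $2(r+1)h$. If there is a crossing, the remaining distance lies between $(r+1)h$ and $K_3h$, and the width is halved. Hence, as long as all probes are accurate, at most $K_0+2K_3$ are taken at each width, and the final position is as stated.

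Their total cost is at most $C\eta_2n+C\log n$, which is below $n/8$ for small $\eta_2$. For $\eta_2\le1/4$ we also have $N_h\le mh/2$, so they fit on the grid.

The background contributes at most $c_2h^\alpha/4$ to $E$, and $M(h_*)h_*^{2\alpha}\ge K_2^{2\alpha}$. By Chebyshev's inequality, given the past, a probe satisfying (4.2) is inaccurate with probability at most

$$C/(N_hh^{2\alpha})\le C\eta_2^{-1}K_2^{-2\alpha}(h_*/h)^\alpha.$$

Sum over the probes and the dyadic widths $h\ge h_*$, and take $K_2$ large. ∎

### 4.3. Proof of Proposition 3

Run the scheme on the zero signal. The expected number of observations in $[\theta,\theta+2y]$, integrated over $\theta\in[1/4,1/2]$, is at most $2ny$. Fix a $\theta$ for which this expectation is at most $8ny$.

Let $B$ be the event that the scheme calls for more than $nd_n$ observations in $[\theta,\theta+2y]$ before it calls for one to the right of that interval. Under the zero signal, $P(B)\le8c$.

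Halt the scheme just before it takes an observation that either lies to the right of $\theta+2y$ or would bring the count in the interval above $nd_n$. The seed and the data of the halted scheme determine $B$. For that scheme, the sum in (4.1) between the zero signal and $g=(\cdot-\theta)_+^\alpha$ is at most $nd_n(2y)^{2\alpha}=(2c)^{2\alpha}$. Therefore

$$P_g(B)\le8c+(2c)^\alpha/(2\sigma),$$

which is at most $\eta$ for small $c$. Once the scheme has passed $\theta+2y$ it cannot return to $[\theta,\theta+y]$. So outside $B$ that interval receives at most $nd_n$ observations. ∎

### 4.4. Proof of the upper bounds in Theorem 1

Each scheme below takes at most $n/2$ observations and fails with probability at most $q/2$. For ranging at width $h$ we use size $\lfloor M(h)/\{16(r+1)\}\rfloor$. By Lemma 2 and (2.5), its error is at most $C\Psi(h)$ with probability as close to 1 as we wish.

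(a) Let $x^*$ attain $\rho_n(d_n)$, and let $h$ be the power of 2 in $[x^*,2x^*)$. Run the trigger, and then range with two probes of width $h$ starting at $\tau+h$. On the event in Proposition 1, the nearer probe is at distance between $h$ and $(1+K)h$ from $\theta$. The error is at most $C\Psi(h)\le C\rho_n(d_n)$, and the scheme is online.

(c) Let $x^*$ attain $\rho_n(e_n)$. Run the approach from $z=0$, with $h_0$ a small constant and $h_*$ the power of 2 in $[K_2x^*,2K_2x^*)$. From its endpoint $z'$, range with two probes of width $h_*/4$. These occupy a length $(r+1)h_*/2$, so Lemma 2 applies with $K=4K_3$. The error is at most $C\rho_n(e_n)$, and this scheme is also online.

(b) Let $K$ be as in Proposition 1, put $K_0=K+2r+3$, and define $x^*$ and $h_*$ as in (c). If $h_*>d_n$, then $\rho_n(d_n)\le C\rho_n(e_n)$ and the scheme in (a) suffices.

Otherwise run the trigger, which uses even points. Let $h_0$ be the power of 2 in $[d_n,2d_n)$, and put $z=\tau+2(r+1)h_0+1/m$. On the event in Proposition 1, $2(r+1)h_0\le z-\theta\le K_0h_0$. Now run the mirror image of the scheme in (c) from $z$. It uses odd points, so its errors are independent of the trigger. When it succeeds it stays in $[\theta,z]$, so a look-back of $2K_0d_n$ is enough. ∎

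### 4.5. Proof of the lower bounds in Theorems 1 and 2

*Two signals.* Let $\chi$ be smooth, with $0\le\chi\le1$, equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$. Let $\delta$ and $X$ be small and related by

$$\delta=c_3X^{1+s-\alpha},\tag{4.3}$$

where $c_3\le1/4$, so that $\delta\le X/4$. For $\theta\in[1/4,1/2]$ and $w=u-\theta$, define

$$g_0=w_+^\alpha,\qquad g_1=(w-\delta)_+^\alpha+b_1,\qquad b_1=\chi(w/X)\{w_+^\alpha-(w-\delta)_+^\alpha\}.$$

By Leibniz's rule,

$$|b_1^{(k)}|\le C\delta(X+|w|)^{\alpha-1-k},\qquad0\le k\le r.\tag{4.4}$$

Use (4.4) with $k=r$ when $h\le X$, and with $k=\lfloor\alpha\rfloor$ when $h>X$. In both cases $|\Delta_h^rb_1|\le C\delta X^{\alpha-1-s}h^s=Cc_3h^s$. Also $|b_1|\le Cc_3$. Fix $c_3$ so small that $b_1\in\Lambda^s(\gamma)$.

Then $g_0,g_1\in\mathcal G_+$, and their singularities are $\delta$ apart. They agree unless $0\le w\le X$, and there

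$$|g_0-g_1|\le C\delta(\delta+w)^{\alpha-1}.\tag{4.5}$$

A scheme with accuracy better than $\delta/2$ gives a test between $g_0$ and $g_1$ with both error probabilities at most $q$. We show in each case that no such test exists.

*Theorem 1 and Theorem 2(c).* For Theorem 1(a), take $\eta=(1-2q)/3$, let $y=cd_n$ and $\theta$ be as in Proposition 3, and put $y_0=d_n$. Halt the scheme if it calls for more than $nd_n=y_0^{-2\alpha}$ observations in $[\theta,\theta+y]$. Under $g_0$ this happens with probability at most $\eta$.

For unrestricted schemes, take $y=y_0=e_n$ and any $\theta$. No halting is needed, since $[\theta,\theta+y]$ can receive at most $2M(e_n)=2y_0^{-2\alpha}$ observations.

In both cases put $\rho=\rho_n(y)\asymp\rho_n(y_0)$ and $\delta=c_4\rho$, where $c_4\le c_3/2$. Note that $\delta\le2c_4y_0$. By (4.5), observations with $w\le y$ contribute at most

$$Cy_0^{-2\alpha}\delta^2\max_{0\le w\le y}(\delta+w)^{2\alpha-2}\le Cc_4^{2\min(\alpha,1)}$$

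to the sum in (4.1).

If $X>y$ there are also observations with $y<w\le X$. For $y\le x\le X$, (4.3) gives $x^{1+s-\alpha}\le\rho/2$. Since $\Psi(x)\ge\rho$, it follows that

$$\delta^2x^{2\alpha-2}M(x)\le4c_4^2.\tag{4.6}$$

If $\alpha\ge1$, there are at most $2M(X)$ such observations. By (4.5), and (4.6) at $x=X$, they contribute at most $Cc_4^2$.

If $\alpha<1$, group them into shells $x<w\le2x$, where $x=2^ky<X$. Each shell contributes at most $C\delta^2x^{2\alpha-2}M(x)$. These terms form at most two geometric progressions, with ratios $2^{2\alpha-1}$ and $2^{2\alpha-2}$. The first ratio equals 1 only if $\alpha=1/2$, and then $m\ge n^2$ ensures that the first progression is absent. So the sum is bounded by a constant times its largest term, and hence by $Cc_4^2$.

For small $c_4$, (4.1) shows that the laws of the halted scheme are within $\eta$ in total variation. Let $B$ be the event that the scheme is not halted and the test chooses $g_0$. Then

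$$q\ge P_1(B)\ge P_0(B)-\eta\ge1-q-2\eta>q,$$

a contradiction. This proves the lower bounds in Theorem 1(a), Theorem 1(b) and Theorem 2(c). Reflecting time about $1/2$ maps $\mathcal G_+$ into $\mathcal G_-$ and preserves unrestricted schemes, which gives Theorem 1(c).

*Theorem 2(a).* For a fixed design, the law of the times does not depend on the signal. Averaging over $\theta\in[1/4,1/2]$, we find a $\theta$ for which the expected sum in (4.1) is at most

$$Cn\delta^2\int_0^X(\delta+w)^{2\alpha-2}\,dw.$$

This is at most $Cn\delta^{2\alpha+1}$, $Cn\delta^2\log(1/\delta)$ or $CnX^{2s+1}$, according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$. Each bound is small when $\delta$ is a small multiple of $\delta_n$.

*Theorem 2(b).* For integer $\alpha$, the two signals can be made to differ only before the onset. Keep $g_0$ and (4.3), and put

$$g_1=(w+\delta)_+^\alpha-\chi(w/X+3/2)\{(w+\delta)^\alpha-w^\alpha\}.$$

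The second term satisfies (4.4), so $g_1\in\mathcal G_+$ for $\theta\in[1/3,1/2]$ and small $c_3$. Now $g_1=g_0$ unless $-X\le w\le0$, and there $|g_1-g_0|\le C\delta X^{\alpha-1}$.

Choose $\theta$ so that, under the zero signal, the expected number of observations in $[\theta-X,\theta]$ is at most $6nX$. An online scheme has the same expected number under $g_0$, because $g_0$ vanishes up to time $\theta$. The expected sum in (4.1) is therefore at most $CnX^{2s+1}$. Take $X$ to be a small multiple of $n^{-1/(2s+1)}$. ∎

### 4.6. Proof of the upper bounds in Theorem 2

Here $\alpha$ is an integer. Sample the slow grid $\{k/n'\}$, and split it into two interlaced halves.

Choose a dyadic $h\asymp n^{-\beta}$, where $1/(2s+1)<\beta<1/(2\alpha+1)$. From the first half, form the slow probes of width $h$ that start at the multiples of $h$. By (2.5), $\max|E|=o_P(h^\alpha)$. Since $r>\alpha$, a probe has $\mu=0$ unless its window contains $\theta$.

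The values $\mu$ are the $r$th differences of the means of $a_+(u-\theta)_+^\alpha$ over successive cells of length $h$. These means vanish before $\theta$, and are at least $h^\alpha/A$ in absolute value two cells after it. Hence $\max|\mu|\ge ch^\alpha$. So the probe with the largest $|D|$ gives an estimate $\tilde\theta$ that is within $Ch$ of $\theta$ with probability tending to 1.

Next we describe a refinement step. Suppose $|\tilde\theta-\theta|\le x$. Use $N$ new, equally spaced observations on each of $[\tilde\theta-2x,\tilde\theta-x]$ and $[\tilde\theta+x,\tilde\theta+2x]$ to fit polynomials of degree less than $r$ by least squares. Let $Q$ be the right-hand fit minus the left-hand fit. By Whitney's theorem, $Q-a_+(\cdot-\theta)^\alpha$ has $k$th derivative $O_P\{x^{-k}(x^s+N^{-1/2})\}$ at $\tilde\theta$. If $N\ge cx^{-2s}$ and $x\to0$, it follows that

$$\tilde\theta-Q^{(\alpha-1)}(\tilde\theta)/Q^{(\alpha)}(\tilde\theta)=\theta+O_P(x^{1+s-\alpha}),$$

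uniformly over $\mathcal G_+$.

For (b), apply this step to the second half of the grid, with $x=x_1=n^{-1/(2s+1)}$.

For (c), let $x_*$ solve $x^{2s}M(x)=1$, and repeat the step with

$$x_{k+1}=\max\{x_*,\,x_k^{1+(s-\alpha)/2}\},\qquad N\asymp M(x_{k+1}).$$

The error after step $k$ is $o_P(x_{k+1})$. Since $x_*\ge n^{-1/(2s)}$, the scale $x_*$ is reached in a bounded number of steps. The steps can therefore share the remaining budget, and use separate residue classes of the fast grid. The final error is $O_P(x_*^{1+s-\alpha})$. Because $\alpha\ge1$, the function $x^{1-\alpha}M(x)^{-1/2}$ is nonincreasing, and so $\Psi(x)\ge x_*^{1+s-\alpha}$ for all $x$. This proves (c). ∎

### 4.7. Proof of Theorem 3

Choose a dyadic $h\asymp(n^{-1}\log n)^{1/(2s+1)}$.

*Lower bounds.* The first pair of signals in Section 4.5 differ by $\delta^\alpha$ at $\theta+\delta$. The same testing arguments therefore give the lower bounds $cR_n^\alpha$ and $c\delta_n^\alpha$.

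For the background term we use an argument of the kind in Castro (2014). Fix the singular part of the signal. Take $J=1/h$ smooth bumps of height $c_5h^s$ on disjoint cells, and let $b_\xi$ be the sum of those selected by $\xi\in\{0,1\}^J$. For small $c_5$, all the $b_\xi$ lie in $\Lambda^s(\gamma)$.

Uniform error below $c_5h^s/2$ would identify $\xi$. It would thus give disjoint events $B_\xi$ with $P_\xi(B_\xi)>1/2$. Let $\xi^i$ be $\xi$ with its $i$th entry changed. The average over $\xi$ of $\sum_iP_{\xi^i}(B_\xi)$ equals that of $\sum_iP_\xi(B_{\xi^i})$, which is at most 1. So for some $\xi$, at least $J/2$ indices $i$ satisfy $P_{\xi^i}(B_\xi)\le2/J$.

For each such $i$, the divergence of $P_\xi$ from $P_{\xi^i}$ is at least $\frac12\log(J/2)-\log2$. But these divergences sum to at most $nc_5^2h^{2s}/(2\sigma^2)\le Cc_5^2J\log J$. This is a contradiction for small $c_5$.

*Upper bound.* Run the scheme of Section 4.4, and sample the slow grid $\{k/n'\}$ as time advances. This does not increase the look-back. With probability at least $1-q/2$ we have $|\hat\theta-\theta|\le\delta$, where $\delta=CR_n=o(h)$.

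Let $\mathcal L$ be least-squares fitting on the slow grid by polynomials of degree less than $r$, separately on each dyadic cell of length $h$. It is bounded in the uniform norm. With probability tending to 1, $\|\mathcal L\epsilon\|_\infty\le Ch^s$, and all slow probes of width $h$ that start at multiples of $h$ have $|E|\le Ch^s$.

On each side of $\hat\theta$, take such a probe at distance between $h$ and $2h$. Divide it by the value that $\mu$ would have for unit amplitude and a singularity at $\hat\theta$. By Lemma 1, the resulting estimates satisfy

$$|\hat a_\pm-a_\pm|\le C(h^{s-\alpha}+\delta/h).$$

Let $S$ be the singular part of $g$, and $\hat S$ its version with the estimated parameters. Put $\hat g=\hat S+\mathcal L(Y-\hat S)$. Then

$$\hat g-g=(I-\mathcal L)(\hat S-S)-(I-\mathcal L)b+\mathcal L\epsilon.$$

The last two terms are $O(h^s)$. The function $w_+^\alpha$ is Hölder continuous of order $\alpha$. So in the first term, the error in location contributes $O(\delta^\alpha)$. The errors in amplitude contribute $O\{h^\alpha(h^{s-\alpha}+\delta/h)\}$, which is $O(h^s+\delta^\alpha)$. ∎

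### 4.8. Proof of Theorem 4

There are $O(L^2)$ fast probes, each costing $O(n/L^3)$, so the budget is respected. Their positions depend only on the slow data, and they use odd points. Hence, with probability tending to 1, the noise in every probe is at most $LN^{-1/2}/4$ in absolute value, where $N$ is its size. We work on this event.

Put $h_1=(L^2/n')^{1/(2\alpha+1)}$. The threshold at level $h$ is

$$T(h)=h^\alpha(h_1/h)^{\alpha+1/2}.$$

For $h=O(h_1)$, the background contributes at most $T(h)/4$. By Lemma 1, the first window starting at or after $\theta$ has $|\mu|\ge ch^\alpha$. Thus, for a large constant $C'$, the level in $[C'h_1,2C'h_1)$ fires. In particular $\hat h<2C'h_1$.

At any level below $2C'h_1$, firing requires $|\mu|>T(h)/2$. Windows before $\theta$ have $\mu=0$. Any other window, starting at $z$, has

$$|\mu|\le Ch^\alpha\{1+(z-\theta)_+/h\}^{-p}.$$

It follows that $\hat h\asymp h_1$ and $\theta\le\tau_{\hat h}\le\theta+C\hat h$.

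Lemma 3 therefore applies at every scale $x$ attached to $\hat h$. The smallest such scale, $x_0$, satisfies $d_n\le x_0\le CL^3d_n$. The lemma gives

$$|\hat\theta_x-\theta|\le Cx^{1-\alpha}\{x^s+L^{5/2}M(x)^{-1/2}\}.\tag{4.7}$$

For these scales $x\le1/L$, and $M(x)x^{2\alpha}\ge\min(1/d_n,m/n)$, which grows like a power of $n$. So $E_1=o(x^\alpha)$ and $|D_1|\asymp x^\alpha$. The half-length of $J_x$ is therefore of exact order $L^3x^{1-\alpha}M(x)^{-1/2}$.

Call $x$ valid if $x^s\le M(x)^{-1/2}$. The valid scales form an initial segment, possibly empty, which ends well below $1/L$. By (4.7), $\theta\in J_x$ for every valid $x$. Hence $\hat\theta$ lies in $J_x$ for every valid $x$, and also in $J_{x_0}$. For each of these scales, $|\hat\theta-\theta|\le CL^3\Psi(x)$.

Beyond the valid scales $\Psi(x)\asymp x^{1+s-\alpha}$, which is increasing. Consequently $|\hat\theta-\theta|\le CL^3\rho_n(x_0)$. Finally, $\Psi(kx)\le k^{1+s}\Psi(x)$ for $k\ge1$, and $1+s\le r$. So

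$$|\hat\theta-\theta|\le CL^{3r+3}\rho_n(d_n),$$

which implies the theorem. ∎
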